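# Cost and average-hop guarantees independent of the number of paths for rooted hop-constrained survivable network design

Claude

*Autonomous unpublished manuscript*

Given an undirected graph with nonnegative edge costs, a root and $h$ destinations, the rooted hop-constrained survivable network design problem asks for a cheapest set of edges containing $K$ edge-disjoint paths of at most $L$ edges from the root to each destination. We study how to round the linear programming relaxation of its layered formulation. For every integer $p\ge1$ and every $0<\varepsilon\le1$, a randomized algorithm returns a design that costs $O(\varepsilon^{-2}p\,h^{1/p})$ times the linear programming bound. In this design, every destination has $K$ edge-disjoint paths with at most $(1+\varepsilon)(2p-1)L$ edges on average. Neither factor depends on $K$, on $L$ or on the size of the graph, and both can be made $O(\log h)$. The average cannot be replaced by the maximum: the relaxation can be feasible when every choice of $K$ paths includes one with $\Omega(KL)$ edges. We derive an $O(\log h\,\log(h\Delta))$-approximation for single-sink nonuniform buy-at-bulk design with any common number $K$ of edge-disjoint paths, where $\Delta$ is the ratio of the largest to the smallest demand. We also show that the relaxation of that problem has gap $\Omega(\sqrt h)$ when $K$ and $\Delta$ are unrestricted. Arbitrary sets of origin-destination pairs are not covered.

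*Key words:* survivable network; edge-disjoint paths; hop constraints; layered formulation; approximation algorithm; buy-at-bulk

## 1. Introduction

A communication network has to keep working when links fail, and the routes that remain must not be too slow. A common model asks for $K$ edge-disjoint paths for each commodity and limits each path to $L$ edges, or hops. Such a path is called an $L$-path. Given a graph $G=(V,E)$ with edge costs and a set $Q$ of commodities, the hop-constrained survivable network design problem is to find a cheapest subgraph that contains these paths. The instance is *rooted* when all commodities have the same origin, as when customers are attached to one central office. We write $h=|Q|$ and assume $h\ge2$ in asymptotic bounds.

Botton et al. (2013) formulated the problem for all $K$ and $L$ with the layered graphs of Gouveia (1998), and solved it by Benders decomposition. Their method and their heuristic both depend on the quality of the linear programming relaxation. In the experiments of their preprint, most of which are rooted, the average gap decreases as $K$ goes from 1 to 3. This suggests asking whether the relaxation can be rounded with a loss that does not grow with $K$. Some slack in the hop limit is needed. When $K$ is part of the input and $L\geq5$, feasibility is NP-complete for a single commodity (Itai et al., 1982).

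Each requirement is well understood on its own. Without hop limits, Jain (2001) rounds the cut relaxation within a factor of 2 for every $K$. For $K=1$ and rooted demands, logarithmic factors in cost and length go back to Marathe et al. (1998). Hershkowitz and Huang (2024) obtain a cost factor $O(p\,|V|^{1/p})$ with a length factor $O(p)$ for spanning trees. In the closely related *buy-at-bulk* problem, path lengths are charged in the objective instead of being bounded. With $K=1$ it has an $O(\log h)$-approximation for one sink (Meyerson et al., 2008; Chekuri et al., 2001). Gholami and Hajiaghayi (2026) recently obtained this ratio for arbitrary pairs, against the linear programming bound.

Much less is known when the two requirements are combined. Antonakopoulos et al. (2011) treat buy-at-bulk with two disjoint paths and a single cable type. For nonuniform costs, one sink and a fixed number of node-disjoint paths, Chekuri and Korula (2008) obtain the ratio $2^{O(\sqrt{\log h})}$. Chekuri and Jain (2024) point out that the disjoint-path problem with hop limits had no known approximation algorithm, and they list polylogarithmic ratios for buy-at-bulk with several disjoint paths as an open problem. They later obtained such a ratio for two node-disjoint paths (Chekuri and Jain, 2026).

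A different model, due to Gouveia and Leitner (2017), only asks that one short path survive any $K-1$ failures. For its rooted version, the bounds of Chekuri and Jain (2024), improved in arXiv:2612.11460, lose a factor $K^3$ in cost and $K^K$ in hops, times logarithmic terms. For the disjoint-path model, we know of no published polylogarithmic guarantee for any $K\ge3$.

In this paper we show that, for rooted demands with common values of $K$ and $L$, the loss in cost and in average hop count does not depend on $K$. We give each destination all $K$ edge-disjoint paths, with at most $(1+\varepsilon)(2p-1)L$ hops on average, at $O(\varepsilon^{-2}p\,h^{1/p})$ times the linear programming bound. Thus the tradeoff known for trees holds for every connectivity. The longest path may have $K$ times more hops than this average bound, and a factor of that order is unavoidable for this relaxation. We also obtain a polylogarithmic ratio, for every $K$, for single-sink nonuniform buy-at-bulk with edge-disjoint paths and polynomially bounded demand ratios. Node-disjoint paths and arbitrary pairs are outside the scope of our results.

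The algorithm samples some destinations, connects the others to the sample, and recurses on the sample. This scheme is borrowed from Charikar and Karagiozova (2005), Chekuri and Korula (2008) and Hershkowitz and Huang (2024). For $K\ge2$ it meets an obstacle. The paths of one destination may end at $K$ different sampled nodes, each with $K$ paths of its own, so the obvious bound on total length is multiplied by $K$ at each level. We show that the lengths in fact only add up. The proof splits a dual solution at a suitable level and does not reroute any path. A second dual argument shows that connecting to the sample is cheap.

Section 2 describes the formulation. Section 3 proves the inequalities on which the analysis rests. Section 4 presents the algorithm, the main theorem and its consequences, and Section 5 gives the two lower bounds.

## 2. Problem description

The graph $G$ is undirected and may have parallel edges. Edge $e$ has cost $c_e\ge0$ and can be installed once. Commodity $q$ has origin $o(q)$ and destination $d(q)$.

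The layered formulation makes $L+1$ copies of $V$ for each commodity. Every edge gives arcs in both directions from each layer to the next, and flow may wait at the destination. One sends $K$ units from $o(q)$ in the first layer to $d(q)$ in the last. The total flow of a commodity on the copies of $e$ is at most the design variable $Z_e$. Let $\mathcal P_q$ be the set of $L$-paths between $o(q)$ and $d(q)$. By flow decomposition, the linear programming relaxation is equivalent to

$$
(LP)\qquad
\begin{array}{lll}
\min & \displaystyle\sum_{e\in E}c_eZ_e\\[2mm]
\text{s.t.} & \displaystyle\sum_{P\in\mathcal P_q}\lambda^q_P=K, & q\in Q,\\[2mm]
& \displaystyle\sum_{P\in\mathcal P_q:\,e\in P}\lambda^q_P\le Z_e, & e\in E,\ q\in Q,\\[2mm]
& 0\le Z\le1,\quad\lambda\ge0 .
\end{array}
$$

The layered form can be solved in polynomial time. We denote the optimal value by $LP^*$.

We work with general edge lengths $\ell_e\ge0$. Hop counts correspond to $\ell\equiv1$. Let $Z\in[0,1]^E$, and let $W$ be a nonempty node set that does not contain $v$. A *$K$-flow from $v$ to $W$ within $Z$* assigns weights $\lambda_P\ge0$ to the paths from $v$ to $W$, with total weight $K$ and with weight at most $Z_e$ through each edge $e$. Define

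$$
D_Z(v,W)=\min\Big\{\sum_P\lambda_P\,\ell(P)\ :\ \lambda\text{ is a $K$-flow from $v$ to $W$ within $Z$}\Big\},
$$

with value $+\infty$ if there is no such flow. We write $D_Z(v,w)$ when $W=\{w\}$, and we set $D_Z(v,v)=0$.

For $H\subseteq E$, we write $D_H$ when $Z$ is the incidence vector of $H$. Minimum cost flows are integral, so $D_H(v,W)$ is the least total length of $K$ edge-disjoint paths from $v$ to $W$ in $H$. These paths can be computed in polynomial time.

In a rooted instance we call the common origin $o$ and identify $Q$ with the set of destinations. For $\ell\equiv1$, every solution $Z$ of $(LP)$ satisfies

$$
D_Z(t,o)\le KL,\qquad t\in Q. \tag{1}
$$

This is the only property of $(LP)$ that we use. Our bounds therefore also hold against the weaker relaxation with one cardinality constraint per commodity, in the style of Balakrishnan and Altinkemer (1992).

## 3. Length inequalities

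### 3.1 Reformulation

We first project out the flow variables, as in Benders decomposition. A *potential* is a function $\pi:V\to\mathbb R_+$. For an edge $e=uv$, put $\nabla_e\pi=|\pi(u)-\pi(v)|$. With $a^+=\max(a,0)$, let

$$
\Phi_Z(\pi)=\sum_{e\in E}Z_e\,(\nabla_e\pi-\ell_e)^+ .
$$

For $\sigma\in\mathbb R_+^E$, let $\operatorname{dist}_\sigma$ be the shortest path distance for the lengths $\ell+\sigma$. The first lemma is a standard form of minimum cost flow duality.

**Lemma 1.** *For $v\notin W$,*
$$
D_Z(v,W)=\sup\{K\pi(v)-\Phi_Z(\pi)\ :\ \pi\text{ is a potential that vanishes on }W\}.
$$

*Proof.* The dual of the program defining $D_Z(v,W)$ maximizes $K\rho-\sum_eZ_e\sigma_e$ subject to $\sigma\ge0$ and $\rho\le\operatorname{dist}_\sigma(v,W)$. The zero solution is feasible, so strong duality holds, also when the value is infinite, and we may assume $\rho\ge0$.

A potential that vanishes on $W$ gives the dual solution $\rho=\pi(v)$, $\sigma_e=(\nabla_e\pi-\ell_e)^+$. Conversely, a dual solution gives the potential $\pi(u)=\min\{\rho,\operatorname{dist}_\sigma(u,W)\}$. It vanishes on $W$ and satisfies $\pi(v)=\rho$ and $(\nabla_e\pi-\ell_e)^+\le\sigma_e$. □

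We shall use twice the elementary inequality

$$
\sum_i(a_i-\ell_e)^+\le\Big(\sum_ia_i-\ell_e\Big)^+\qquad\text{for }a_i\ge0. \tag{2}
$$

### 3.2 Routing through a set

Suppose that $v$ has $K$ disjoint paths to a set $W$, and that every node of $W$ has $K$ disjoint paths to $o$. The next lemma shows that $v$ pays for only one node of $W$, however many of them its paths reach.

**Lemma 2.** *Let $v\ne o$, and let $W$ be a nonempty set that does not contain $v$. Then*
$$
D_Z(v,o)\le D_Z(v,W)+\max_{w\in W}D_Z(w,o).
$$

*Proof.* Let $\pi$ be a potential with $\pi(o)=0$. Choose $w\in W$ with $\theta=\pi(w)$ as large as possible, and set
$$
\pi'=(\pi-\theta)^+,\qquad\pi''=\min(\pi,\theta).
$$
Both are nondecreasing functions of $\pi$, and their sum is $\pi$. Hence $\nabla_e\pi=\nabla_e\pi'+\nabla_e\pi''$ for every edge. By (2), $\Phi_Z(\pi)\ge\Phi_Z(\pi')+\Phi_Z(\pi'')$. Moreover $\pi(v)\le\pi'(v)+\theta=\pi'(v)+\pi''(w)$, and so
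$$
K\pi(v)-\Phi_Z(\pi)\le\big[K\pi'(v)-\Phi_Z(\pi')\big]+\big[K\pi''(w)-\Phi_Z(\pi'')\big].
$$
Since $\pi'$ vanishes on $W$, the first bracket is at most $D_Z(v,W)$ by Lemma 1. Since $\pi''(o)=0$, the second is at most $D_Z(w,o)$. This is also true when $w=o$, because then $\pi''=0$. We conclude by taking the supremum over $\pi$. □

### 3.3 Routing between destinations

For the rest of this section, fix $\overline Z\in[0,1]^E$ and $T>0$ such that $D_{\overline Z}(t,o)\le T$ for all $t\in Q$. Let $C=\sum_ec_e\overline Z_e$.

The flows of different destinations to the root may all use the same capacity. We show that the destinations can instead send their flows *simultaneously* within $\overline Z$, if they may send them to each other. Without lengths, this is a fractional form of the theorem of Lovász (1976) and Cherkassky (1977). The packing of balls in the proof comes from the theory of minimum cost multiflows, see Karzanov (1994).

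**Lemma 3.** *Let $S\subseteq Q$. There are weights $\lambda_P\ge0$ on the paths whose ends are two distinct nodes of $S\cup\{o\}$ such that*

(i) *the paths that have $t$ as an end have total weight $K$, for each $t\in S$;*

(ii) *the paths through $e$ have total weight at most $\overline Z_e$, for each $e\in E$;*

(iii) $\sum_P\lambda_P\,\ell(P)\le|S|\,T$.

*Proof.* Minimize the left side of (iii) subject to (i) and (ii). With the convention $\rho_o=0$, the dual is
$$
\begin{array}{lll}
\max & \displaystyle K\sum_{t\in S}\rho_t-\sum_{e\in E}\overline Z_e\sigma_e\\[2mm]
\text{s.t.} & \rho_t+\rho_u\le\operatorname{dist}_\sigma(t,u), & t,u\in S\cup\{o\},\ t\ne u,\\
& \sigma\ge0,
\end{array}
$$
where the variables $\rho_t$ are free. The zero solution is feasible. By strong duality, it suffices to show that every feasible $(\rho,\sigma)$ has value at most $|S|T$.

For $t\in S$, define the potential
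$$
\pi_t(v)=\big(\rho_t-\operatorname{dist}_\sigma(t,v)\big)^+ .
$$
It vanishes at $o$, because $\rho_t\le\operatorname{dist}_\sigma(t,o)$. At most one of these potentials is positive at any node $v$. Indeed, if $\pi_t(v)$ and $\pi_u(v)$ were both positive with $t\neq u$, we would have $\rho_t+\rho_u>\operatorname{dist}_\sigma(t,v)+\operatorname{dist}_\sigma(u,v)\ge\operatorname{dist}_\sigma(t,u)$.

We claim that every edge $e=vv'$ satisfies
$$
\sum_{t\in S}\nabla_e\pi_t\le\ell_e+\sigma_e. \tag{3}
$$
If at most one potential is nonzero on $\{v,v'\}$, this follows from the triangle inequality. Otherwise $\pi_t(v)>0$ and $\pi_u(v')>0$ for some $t\ne u$, and all other values at $v$ and $v'$ are zero. The left side of (3) is then
$$
\rho_t+\rho_u-\operatorname{dist}_\sigma(t,v)-\operatorname{dist}_\sigma(u,v')\ \le\ \operatorname{dist}_\sigma(t,u)-\operatorname{dist}_\sigma(t,v)-\operatorname{dist}_\sigma(u,v')\ \le\ \ell_e+\sigma_e .
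$$

By (2) and (3), $\sum_{t\in S}\Phi_{\overline Z}(\pi_t)\le\sum_e\overline Z_e\sigma_e$. Lemma 1 gives $K\rho_t\le K\pi_t(t)\le T+\Phi_{\overline Z}(\pi_t)$ for each $t\in S$. Summing over $S$ bounds the dual value by $|S|T$. □

For $\mu>0$ and $t\notin W$, let $\kappa_\mu(t,W)$ be the least total weight of $K$ edge-disjoint paths from $t$ to $W$ in $G$, where edge $e$ weighs $c_e+\mu\ell_e$. Computing it is a minimum cost flow problem. Chuzhoy and Khanna (2008) and Chekuri and Korula (2008) use bounds of the following type for node-disjoint paths, with factors that depend on $K$.

**Lemma 4.** *For every $S\subseteq Q$ and $\mu>0$,*
$$
\sum_{t\in S}\kappa_\mu\big(t,(S\cup\{o\})\setminus\{t\}\big)\le2C+2\mu|S|T .
$$

*Proof.* Take the weights of Lemma 3. The paths that have $t$ as an end form a $K$-flow from $t$ to $(S\cup\{o\})\setminus\{t\}$ with at most one unit on each edge. By integrality of minimum cost flows, the term of $t$ is at most the sum of $\lambda_P\,(c(P)+\mu\ell(P))$ over these paths. Each path is counted for at most two destinations. Finally, $\sum_P\lambda_Pc(P)\le C$ by (ii), and $\sum_P\lambda_P\ell(P)\le|S|T$ by (iii). □

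## 4. Rounding the relaxation

### 4.1 Algorithmic approach

Let $\overline Z$, $T$ and $C$ be as in Subsection 3.3. We first delete the edges with $\overline Z_e=0$, as the heuristic of Botton et al. (2013) does. After this step, the algorithm uses only the numbers $C$ and $T$. We assume $C>0$, since otherwise all remaining edges are free and we install them all.

Fix an integer $p\ge1$ and a rational $0<\varepsilon\le1$, and put
$$
\delta=\varepsilon/3,\qquad\beta=\lceil h^{1/p}\rceil .
$$
Algorithm 1 keeps a set $R$ of active destinations, initially $Q$. Each of the first $p-1$ phases keeps at most $|R|/\beta$ of them, in a set $R'$, and connects the others to $R'\cup\{o\}$. Within a phase, $B$ is the set of destinations that have not been handled yet. The last phase connects the remaining active destinations directly to the root.

**Algorithm 1:** Sample and connect

1. Set $H\leftarrow\emptyset$ and $R\leftarrow Q$.
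2. Perform the following phase $p-1$ times.
   - Set $B\leftarrow R$ and $R'\leftarrow\emptyset$.
   - While $B\ne\emptyset$, perform a round:
     - (a) Set $s\leftarrow\big\lceil\delta\sqrt{|R||B|}/(8\beta)\big\rceil$ and $\mu\leftarrow C/(\delta sT)$.
     - (b) If $|B|<s$, move all of $B$ to $R'$ and end the round.
     - (c) Draw a uniformly random set $X\subseteq B$ of size $s-1$, and compute
       $$Y=\{t\in B\setminus X:\ \kappa_\mu(t,X\cup\{o\})\le2(1+\delta)^2\mu T\}.$$
       Repeat this step until $|Y|\ge\frac\delta4|B\setminus X|$.
     - (d) For each $t\in Y$, add to $H$ the edges of $K$ paths attaining $\kappa_\mu(t,X\cup\{o\})$.
     - (e) Add $X$ to $R'$, and remove $X\cup Y$ from $B$.
   - Set $R\leftarrow R'$.
3. Set $\mu\leftarrow C/(\delta T)$. For each $t\in R$, add to $H$ the edges of $K$ paths attaining $\kappa_\mu(t,\{o\})$.
4. Return $H$.

### 4.2 Analysis

**Lemma 5.** *Each draw in step (c) is accepted with probability at least $\delta/4$.*

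*Proof.* Let $S\subseteq B$ have size $s$. Since $C=\delta\mu sT$, Lemma 4 shows that the average of $\kappa_\mu(t,(S\cup\{o\})\setminus\{t\})$ over $t\in S$ is at most $2(1+\delta)\mu T$. Therefore at least a fraction $\delta/(1+\delta)\ge\delta/2$ of these values are at most $2(1+\delta)^2\mu T$.

Now draw $X$ as in step (c), and then draw $t$ uniformly from $B\setminus X$. Given $S=X\cup\{t\}$, the node $t$ is uniform in $S$. Hence $t\in Y$ with probability at least $\delta/2$. In other words, the ratio $|Y|/|B\setminus X|$ has expectation at least $\delta/2$. This ratio lies in $[0,1]$, so it is at least $\delta/4$ with probability at least $\delta/4$. □

**Lemma 6.** *A phase of step 2 ends with $|R'|\le|R|/\beta$, and the edges that it adds cost at most $64\beta C/\delta^2$. Every $t\in R\setminus R'$ receives $K$ edge-disjoint paths to $R'\cup\{o\}$ of total length at most $2(1+\delta)^2T$.*

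*Proof.* Number the rounds $j=0,1,\dots$. Each round multiplies $|B|$ by at most $1-\delta/4$, and $\sqrt{1-\delta/4}\le1-\delta/8$. Round $j$ adds at most $s-1$ nodes to $R'$, and
$$
s-1\le\frac{\delta\sqrt{|R||B|}}{8\beta}\le\frac{\delta|R|}{8\beta}\Big(1-\frac\delta8\Big)^{j}.
$$
Summing over $j$ gives $|R'|\le|R|/\beta$.

A node $t\in R\setminus R'$ belongs to $Y$ in exactly one round. Its paths end in $X\cup\{o\}\subseteq R'\cup\{o\}$ and weigh at most $2(1+\delta)^2\mu T$. Their total length is thus at most $2(1+\delta)^2T$. Since $(1+\delta)^2\le2$, their cost is at most
$$
4\mu T=\frac{4C}{\delta s}\le\frac{32\beta C}{\delta^2\sqrt{|R||B|}},
$$
where $B$ is taken at the start of that round.

List the nodes of $R$ in the reverse of the order in which they leave $B$. The $i$-th node leaves in a round that starts with $|B|\ge i$. As $\sum_{i\le|R|}i^{-1/2}\le2\sqrt{|R|}$, the total cost is at most $64\beta C/\delta^2$. □

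Combining these lemmas with Lemma 2, we obtain the main result.

**Theorem 1.** *Let $G$ be an undirected graph with nonnegative costs $c$ and lengths $\ell$, a root $o$ and a set $Q$ of $h$ destinations. Let $K\geq1$ be an integer and $T>0$, and let $\overline Z\in[0,1]^E$ satisfy $D_{\overline Z}(t,o)\le T$ for all $t\in Q$. For every integer $p\ge1$ and every rational $0<\varepsilon\le1$, Algorithm 1 returns a subset $H$ of the support of $\overline Z$ such that*
$$
c(H)\le\frac{576}{\varepsilon^2}\,p\,\lceil h^{1/p}\rceil\sum_{e\in E}c_e\overline Z_e
\qquad\text{and}\qquad
D_H(t,o)\le(1+\varepsilon)(2p-1)\,T\quad\text{for all }t\in Q.
$$
*These bounds hold on every run. The expected running time is polynomial in the input size, $p$ and $1/\varepsilon$.*

*Proof.* If $C=0$, the support of $\overline Z$ satisfies both bounds, so let $C>0$. Let $R_i$ be the active set at the start of phase $i$. Thus $R_1=Q$, and $R_p$ is the set treated in step 3. By Lemma 6, $|R_p|\le h/\beta^{p-1}\le\beta$.

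Each $t\in R_p$ has a $K$-flow to $o$ within $\overline Z$ of length at most $T$, and this flow costs at most $C$. In step 3 we therefore have
$$
\kappa_\mu(t,\{o\})\le C+\mu T=(1+\delta)\mu T .
$$
So the paths of $t$ have total length at most $(1+\delta)T$ and cost at most $(1+\delta)C/\delta$. Step 3 then costs at most $2\beta C/\delta\leq 64\beta C/\delta^2$. Together with Lemma 6, this gives $c(H)\le64p\beta C/\delta^2$, which is the first bound.

For the final design $H$, let $M_i$ be the maximum of $D_H(t,o)$ over $t\in R_i\cup\{o\}$. We have just seen that $M_p\le(1+\delta)T$. For $i<p$ and $t\in R_i\setminus R_{i+1}$, apply Lemma 2 to $H$ with $W=R_{i+1}\cup\{o\}$. By Lemma 6,
$$
D_H(t,o)\le2(1+\delta)^2T+M_{i+1}.
$$
Hence $M_i\le M_{i+1}+2(1+\delta)^2T$, and
$$
M_1\le(2p-1)(1+\delta)^2T\le(1+\varepsilon)(2p-1)T .
$$

Every round removes at least one node from $B$, so a phase has at most $h$ rounds. By Lemma 5, a round makes at most $4/\delta$ draws in expectation. Each draw needs at most $h$ minimum cost flow computations. □

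### 4.3 Consequences

Let $\alpha=(1+\varepsilon)(2p-1)$.

**Corollary 1.** *Consider a rooted instance for which $(LP)$ is feasible. In expected time polynomial in the input size, $p$ and $1/\varepsilon$, one can find a design of cost $O(\varepsilon^{-2}p\,h^{1/p})\,LP^*$, and $K$ edge-disjoint paths in it for each destination, such that*

(i) *these paths have at most $\alpha L$ hops on average;*

(ii) *the $j$-th longest of them has at most $\alpha KL/j$ hops, for $j=1,\dots,K$.*

*Proof.* By (1), Theorem 1 applies to an optimal solution of $(LP)$ with $\ell\equiv1$ and $T=KL$. For each destination, take $K$ edge-disjoint paths in $H$ with the least total number of hops. This number is at most $\alpha KL$, which gives both statements. □

For $p=2$ and fixed $\varepsilon$, the cost factor is $O(\sqrt h)$ and the average hop count is at most $3(1+\varepsilon)L$. For $p=\lceil\log_2h\rceil$ and $\varepsilon=1$, both factors are $O(\log h)$. By (ii), at most $\eta K$ paths of a destination have more than $\alpha L/\eta$ hops, for every $\eta>0$.

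The result extends to some instances that are not rooted. The *demand graph* has the endpoints of the commodities as nodes and the commodities as edges. It has radius 1, for example, when all pairs of a given terminal set must be connected.

**Corollary 2.** *If the demand graph is connected and has radius $r$, then Corollary 1 holds for every commodity, with $\alpha$ replaced by $2r\alpha$.*

*Proof.* The function $D_Z$ is symmetric on pairs of nodes. By Lemma 2 with $|W|=1$, it satisfies the triangle inequality. Let $o$ be a center of the demand graph and let $\overline Z$ solve $(LP)$. There are at most $h$ other endpoints, and each such endpoint $t$ has $D_{\overline Z}(t,o)\le rKL$. Apply Theorem 1 with $T=rKL$. For a commodity with endpoints $u$ and $v$, we get $D_H(u,v)\le D_H(u,o)+D_H(o,v)\le2r\alpha KL$. □

In *single-sink nonuniform buy-at-bulk with $K$ edge-disjoint paths*, costs and lengths are arbitrary nonnegative numbers, and destination $t$ has a demand $w_t>0$. One chooses $H\subseteq E$ to minimize $c(H)+\sum_tw_tD_H(t,o)$. The natural relaxation is
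$$
\Lambda=\min\Big\{\sum_{e\in E}c_eZ_e+\sum_{t\in Q}w_tD_Z(t,o)\ :\ Z\in[0,1]^E\Big\}, \tag{4}
$$
which is a linear program of polynomial size when written with arc flows. Let $\Delta=\max_tw_t/\min_tw_t$.

**Corollary 3.** *For every feasible instance of this problem, whatever the value of $K$, a solution of value $O(\log h\,\log(h\Delta))\,\Lambda$ can be found in expected polynomial time.*

*Proof.* Let $\overline Z$ be optimal in (4). If $\Lambda=0$, its support is an optimal solution. Otherwise put
$$
T_t=\max\{D_{\overline Z}(t,o),\ \Lambda/(hw_t)\}.
$$
Then $\sum_tw_tT_t\le2\Lambda$ and $\Lambda/(hw_t)\le T_t\le\Lambda/w_t$. We can therefore split $Q$ into at most $1+\log_2(h\Delta)$ groups, within each of which the numbers $T_t$ differ by a factor of at most 2.

Apply Theorem 1 to each group, with $T$ equal to its largest $T_t$, $p=\lceil\log_2h\rceil$ and $\varepsilon=1$. Let $H$ be the union of the designs. Each design costs $O(\log h)\Lambda$, and $D_H(t,o)=O(\log h)T_t$ for every $t$. Summing gives the bound. □

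## 5. Limits of the relaxation

We first show that the factor $K/j$ in Corollary 1(ii) is forced, whatever one is willing to pay. The construction chains copies of the classical four-cycle in which two crossing units of flow can be routed fractionally but not integrally.

**Proposition 1.** *Let $L\ge7$ and $1\le j\le K/2$. There is an instance with one commodity for which $(LP)$ is feasible, but every family of $K$ edge-disjoint paths between its endpoints contains $j$ paths with at least $(2\lfloor K/j\rfloor-1)\lfloor L/7\rfloor$ hops each.*

*Proof.* Call the endpoints $o$ and $d$. For $m\ge1$, a *block* consists of

- the four-cycles $u_i\,v_i\,v'_i\,u'_i$ and the edges $ov_i$ and $v'_id$, for $1\le i\le m$;
- the edges $ou_1$ and $u'_md$, and the edges $u'_iu_{i+1}$ for $1\le i<m$.

In each cycle, send one unit from $u_i$ to $v'_i$ and one unit from $v_i$ to $u'_i$. Split each unit equally between the two sides of the cycle, so that every cycle edge has load 1. These pieces combine into the $m+1$ unit flows
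$$
o\to u_1\leadsto v'_1\to d,\qquad
o\to v_i\leadsto u'_i\to u_{i+1}\leadsto v'_{i+1}\to d\quad(1\le i<m),\qquad
o\to v_m\leadsto u'_m\to d .
$$
Together they respect unit capacities, and they use only paths with at most 7 edges.

Now take $m+1$ edge-disjoint paths from $o$ to $d$ in the block. They use all edges at $o$. They share no inner node, because inner nodes have degree 3. The path $P$ that starts with $ou_1$ thus avoids every $v_i$. It follows $u_1,u'_1,u_2,u'_2,\dots$ until it either reaches $d$ or turns from some $u'_i$ to $v'_i$. In the second case it contains both $u_i$ and $v'_i$, so the path that starts with $ov_i$ cannot continue. Hence $P$ has $2m+1$ edges.

Write $K=\sum_{i=1}^j(m_i+1)$ with $m_i+1\ge\lfloor K/j\rfloor$. Take $j$ blocks of these sizes that share only $o$ and $d$, and subdivide every edge into $\lfloor L/7\rfloor$ edges. Then $Z\equiv1$ is feasible for $(LP)$. As $o$ has degree $K$, any $K$ edge-disjoint paths include $m_i+1$ paths in block $i$, and one of these has the stated length. □

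For $K=1$, the gap of (4) is $O(\log h)$ for arbitrary demands (Gholami and Hajiaghayi, 2026). This fails for large $K$, so the dependence on $\Delta$ in Corollary 3 cannot be dropped.

We use the directed Steiner tree problem, with all arcs reversed. Given a digraph $(N,A)$ with nonnegative arc costs, a node $r$ and terminals $u_1,\dots,u_h$, one seeks a cheapest arc set that contains a directed path from each $u_i$ to $r$. The flow relaxation asks for capacities $x\in[0,1]^A$ that support a unit flow from each $u_i$ to $r$ separately. Zosin and Khuller (2002) give instances, with arbitrarily large $h$, in which the optimum $I_0$ and the relaxed optimum $\Lambda_0>0$ satisfy $I_0/\Lambda_0=\Omega(\sqrt h)$.

**Proposition 2.** *For arbitrarily large $h$, there is a buy-at-bulk instance with $h$ destinations, $\Delta\le h^{2h}$ and a suitable $K$, whose optimum is $\Omega(\sqrt h)\,\Lambda$.*

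*Proof.* Start from an instance of Zosin and Khuller. By attaching new terminals with free arcs, we may assume that no arc enters a terminal. Note that $I_0\le h\Lambda_0$, since each terminal has a path to $r$ of cost at most $\Lambda_0$.

The nodes of $G$ are those of $N$, two nodes $a^-$ and $a^+$ for each $a\in A$, the root $o=t_0$, and the destinations $t_1,\dots,t_h$. An arc $a=(u,v)$ defines two *guides*, namely the ordered pairs $(u,a^-)$ and $(a^+,v)$. Let $n=2|A|$ be the number of guides. The edges are the following, with cost and length zero unless stated otherwise:

- for each arc $a$, an edge $a^-a^+$ with the cost of $a$;
- for each guide $(y,z)$, a separate path $t_h,z,y,o$ of three edges, called its *lane*;
- for $1\le i\le h$, a bundle of $n$ parallel edges $t_{i-1}t_i$;
- for $1\le i\le h$, an edge $t_iu_i$ of length $h^{2i}$;
- an edge $ro$.

Set $K=2n+1$ and $w_{t_i}=\Lambda_0h^{-2i-1}$.

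We first show that $\Lambda\le2\Lambda_0$. Let $x$ solve the flow relaxation. Give $a^-a^+$ capacity $x_a$, and give every other edge capacity 1. From $t_i$, send $n$ units along the bundles to $o$. Send $n$ more units along the bundles to $t_h$, and from there one unit along each lane.

Send the last unit over $t_iu_i$, then along the unit flow from $u_i$ to $r$, and then over $ro$. Here an arc $a=(u,v)$ is traversed as $u,a^-,a^+,v$. This last unit uses the middle edges of lanes only against their flow, so it cancels flow there and all capacities are respected. The total length is $h^{2i}$. Hence $\Lambda\le\Lambda_0+\sum_iw_{t_i}h^{2i}=2\Lambda_0$.

Next we show that every feasible design $H$ has value at least $I_0$. Let $F=\{a\in A:a^-a^+\in H\}$. If every terminal reaches $r$ in $F$, then $c(H)\ge I_0$. Otherwise, for some $i$, the set $N_0$ of nodes reachable from $u_i$ in $F$ does not contain $r$. It contains no other terminal either. Let
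$$
S=\{t_i,\dots,t_h\}\cup N_0\cup\{a^-:\ a\in A\text{ has its tail in }N_0\}\cup\{a^+:\ a\in F\text{ has its tail in }N_0\}.
$$

For every guide $(y,z)$, $y\in S$ implies $z\in S$. Thus exactly one edge of each lane leaves $S$. Among the bundles, only the $n$ edges $t_{i-1}t_i$ leave $S$. The edge $ro$, the edges $a^-a^+$ with $a\in F$ and the edges $t_ju_j$ with $j\le i$ do not leave $S$.

Apart from the edges $t_ju_j$ with $j>i$, at most $2n=K-1$ edges of $H$ therefore leave $S$. So one of the paths of $t_i$ uses an edge of length at least $h^{2i+2}$, and
$$
w_{t_i}D_H(t_i,o)\ge h\Lambda_0\ge I_0 .
$$
The gap is thus at least $I_0/(2\Lambda_0)=\Omega(\sqrt h)$. □

Two questions remain. We do not know whether the tradeoff between cost and average hop count in Theorem 1 is best possible. Nor do we know whether a polylogarithmic guarantee independent of $K$ holds for arbitrary demand graphs. Our proof uses the common root when it applies Lemma 2, where all nodes of $W$ must be connected to the same node $o$.
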